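# Steepest Descent for Minimax Problems: Step Sizes Suffice for Three Functions but Not for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized trust region subproblem leads to minimizing the maximum of two convex quadratic functions. For this problem, steepest descent with a special step size is known to converge as fast as the gradient method does on smooth problems. We determine for how many functions the choice of step sizes alone can achieve this, and the answer is three. For any three smooth convex functions, suitable step sizes give a global $O(1/k)$ rate, and a linear rate under the Kurdyka–Łojasiewicz inequality with exponent $1/2$. The constants are universal and no nondegeneracy is required. We then give four strongly convex quadratics in $\mathbb R^4$ for which, from almost every initial point, no step sizes below $2/L$ yield even summable optimality gaps. Finally, on an open set of instances and initial points, every Armijo line search stalls at a nonoptimal point.

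## 1 Introduction

This paper concerns the finite minimax problem

$$\mathrm{(M)}\qquad \min_{x\in\mathbb R^n}\ H(x):=\max\{h_1(x),\dots,h_m(x)\},$$

where the $h_i$ are convex and have $L$-Lipschitz gradients. Let $g(x)$ be the element of least norm in $\partial H(x)$. The steepest descent method for (M) is

$$x_{k+1}=x_k-\beta_k\,g(x_k),\qquad \beta_k\ge 0, \tag{1}$$

so only the step sizes can be chosen. Most line searches enforce, for a fixed $\sigma>0$, the Armijo condition

$$H(x_{k+1})\le H(x_k)-\sigma\beta_k\|g(x_k)\|^2. \tag{2}$$

Descent methods of this kind can converge to nonoptimal points. Classical examples are due to Demyanov and Malozemov [7], Wolfe [14], and Hiriart-Urruty and Lemaréchal [9, Chapter VIII]. Asl and Overton [4] gave an example for Armijo–Wolfe line searches that keep the iterates at points of differentiability. These examples defeat prescribed classes of line searches, and do not exclude that other step sizes succeed. Indeed, those of [4, 9] are piecewise affine, so steps that stop at the kinks trace the subgradient flow exactly.

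The usual remedy is to change the direction by using gradients of inactive functions or gradients at other points. Linear or nearly linear rates are obtained in this way in [13, Section 2.3] and, more recently, in [1, 6, 8, 12]. For smooth functions, on the other hand, step sizes alone have proved able to improve convergence rates [3, 5].

The work closest to ours is that of Jiang and Li [10], who reduced a main case of the generalized trust region subproblem to (M) with two convex quadratics. They kept the direction in (1) and used the step size $1/L$, cut short when the step meets the set $h_1=h_2$. This gives an $O(1/k)$ rate, and a local linear rate when the Kurdyka–Łojasiewicz (KL) exponent is $1/2$. They asked whether their algorithm extends to more functions. We pose a question that does not refer to any particular rule:

*For which $m$ do there always exist step sizes that give (1) the convergence rates of smooth optimization?*

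Our main contribution is to show that this holds exactly for $m\le3$.

1. For three functions, step sizes in $[0,1/L]$ give both rates with universal constants (Theorem 2.4). Convergence can also be achieved with (2) holding at every step (Theorem 2.8). In contrast with $m=2$, some steps must go beyond the minimizer on the search line (Proposition 2.9).
2. For four strongly convex quadratics with a nondegenerate solution, these conclusions fail even if the step sizes are chosen with full knowledge of the problem (Theorem 3.6 and Corollary 3.9). The failure occurs on an open set of instances (Theorem 3.8).

To our knowledge, neither the result for three functions nor an obstruction of this generality was known. Other values of $m$ reduce to these two by adding functions that are never active. Our positive results are existence theorems in exact arithmetic: they count steps, not the work of finding the step sizes.

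Section 2 treats three functions and Section 3 treats four. Section 4 contains closing comments.

**Notations.** We write $g_i=\nabla h_i$, $H^*=\min H$ and $t^\pm=\max\{\pm t,0\}$. The closed Euclidean ball is $\mathcal B(x,\rho)$. The set of active indices is $I(x)=\{i:h_i(x)=H(x)\}$, and $x$ is a *full tie* if all $m$ indices are active. A *step* always means a step of (1), possibly of size zero.

## 2 Fast step sizes for three functions

Since $g(x)$ is the projection of $0$ onto $\operatorname{conv}\{g_i(x):i\in I(x)\}$, we have

$$g_i(x)^\top g(x)\ge\|g(x)\|^2,\qquad i\in I(x). \tag{3}$$

Equality holds for every index with positive weight in a convex combination representing $g(x)$. It follows that

$$h_i(x-\beta g(x))\le H(x)-\tfrac\beta2\|g(x)\|^2,\qquad i\in I(x),\quad 0\le\beta\le 1/L. \tag{4}$$

Thus only an inactive function can obstruct a long step, and nothing does so at a full tie. Our plan is to show that if long steps are repeatedly obstructed, then two coordinated steps land exactly on a full tie.

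**Assumption 2.1.** Throughout this section, $m=3$ and (M) has an optimal solution.

We will use the quantities

$$a_{pq}(x)=(g_p(x)-g_q(x))^\top g_p(x),\qquad\text{for which}\quad a_{pq}+a_{qp}=\|g_p-g_q\|^2 .$$

Here $a_{pq}(x)$ is the rate at which $h_p-h_q$ decreases in the direction $-g_p(x)$.

### 2.1 Convergence rates with universal constants

Recall the Poincaré–Miranda theorem [11]. Two continuous functions $F_1,F_2$ on a square have a common zero if $F_1\le0$ on the left side, $F_1\ge0$ on the right side, $F_2\ge0$ on the bottom, and $F_2\le0$ on the top.

**Lemma 2.2.** *Let $\{p,q,r\}=\{1,2,3\}$, and map a square continuously into $\mathbb R^n$. Suppose that $p$ is active on the bottom and inactive on the top, and that $h_p\le h_q$ on the left side. If $h_p\le h_r$ on the whole right side, or $h_p\ge h_q$ on the whole right side, then the image contains a full tie.*

*Proof.* Regard $A=h_p-h_q$ and $B=h_p-h_r$ as functions on the square. In the first case, take $F_1=A^+-B^+$ and $F_2=\min\{A,B\}$. In the second case, take $F_1=A$ and $F_2=B-\kappa A^-$. On the compact part of the top where $B\ge0$ we have $A<0$, so $F_2\le0$ on the top for large $\kappa$. The other sign conditions are immediate, and in both cases a common zero has $A=B=0$. ∎

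The next lemma is the main step.

**Lemma 2.3.** *Let $\eta=10^{-4}$. For every $x$ and $\gamma>0$, there are six steps with sizes in $[0,1/L]$ that stay in $\mathcal B(x,\gamma/L)$ and lead from $x$ to a point $y$ such that either*

1. *$H(y)\le H(x)-\eta\gamma^2/L$, or*
2. *$H(y)\le H(x)$ and $\|g(y)\|<\gamma$.*

*Proof.* By rescaling the variable and the function values and adding a constant, we may assume $L=\gamma=1$ and $H(x)=0$. Put $\mathcal B=\mathcal B(x,30\eta)$. On $\mathcal B$, each $g_p$ varies by at most $\delta=60\eta=0.006$.

Call a point *reachable* if it is obtained from $x$ by at most five steps of size at most $1$ within $\mathcal B$. Suppose the lemma is false. Then every reachable $y$ satisfies

$$H(y)>-\eta;\qquad\text{if }H(y)\le0,\text{ then }\|g(y)\|\ge1\text{ and }y\text{ is not a full tie.} \tag{5}$$

For the last assertion, note that at such a full tie a sixth step of size $2\eta/\|g(y)\|^2$ would give item 1, by (4). We derive a contradiction in five parts.

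**Part 1: three obstructed moves.** Let $y\in\mathcal B(x,6\eta)$ be reachable in at most three steps, with $H(y)\le0$. Set

$$d=g(y),\qquad w(\beta)=y-\beta d,\qquad \bar\beta=4\eta/\|d\|^2 .$$

The points $w(\beta)$, $0\le\beta\le\bar\beta$, are reachable and lie in $\mathcal B(x,10\eta)$. By (4) and (5), there is a first $\beta_0\in(0,\bar\beta/2]$ at which an index outside $I(y)$ is active. At $y'=w(\beta_0)$ some index of $I(y)$ is still active. Hence $H(y')\le0$, and exactly two indices are active at $y'$. Also $\|y'-y\|\le2\eta$.

Repeating this construction gives points $y_0,y_1,y_2,y_3$, each with two active indices. Here $y_0=x$ if $|I(x)|=2$, and otherwise $y_0$ is one step from $x$. Every index is active at $y_0$ or $y_1$, so $\|g_p\|\ge1-\delta\ge1/2$ on $\mathcal B$ for all $p$.

Let $y\to y'$ be one of the three moves $y_s\to y_{s+1}$. We say that it has *type* $(j,i,l)$ if $I(y)=\{j,i\}$ and $I(y')=\{i,l\}$. By (4) and (5), $h_l(w(\bar\beta))>-\eta$. Since $h_l(y)\le0$, smoothness gives

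$$g_l(y)^\top d<\tfrac14\|d\|^2+2\eta\le\tfrac13\|d\|^2 . \tag{6}$$

Together with (3), this yields

$$(g_p-g_l)(w(\beta))^\top d\ge(\tfrac23-2\bar\beta)\|d\|^2\ge\tfrac12\|d\|^2,\qquad p\in\{i,j\},\quad 0\le\beta\le\bar\beta .$$

Consequently $I(w(\beta))=\{l\}$ for $\beta_0<\beta\le\bar\beta$, and

$$a_{il}(y')+a_{li}(y')=\|g_i(y')-g_l(y')\|^2\ge\tfrac14 . \tag{7}$$

**Part 2: a second step.** Let $w=w(\beta)$ with $0\le\beta\le\bar\beta$, and let $p\in I(w)$. Then

$$-\eta<h_p(w)\le\beta\|d\|(\|g_p(w)\|+\delta)\le2\beta\|d\|\,\|g_p(w)\| .$$

Along $Y=w-\tau g_p(w)$, $0\le\tau\le1$, the function $h_p$ decreases strictly, and $h_p(Y)\le h_p(w)-\frac\tau2\|g_p(w)\|^2$. It therefore reaches $-\eta$ at a unique $\tau\in(0,40\eta]$, which depends continuously on $w$. We call the segment from $w$ to this point the *$p$-segment* of $w$. Its points satisfy

$$\|Y-w\|\le\frac{2(h_p(w)-h_p(Y))}{\|g_p(w)\|}\le4\beta\|d\|+4h_p(Y)^-\le20\eta, \tag{8}$$

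so they lie in $\mathcal B$.

If $I(w)=\{p\}$, all points of the segment are reachable. By (5), $p$ is then inactive at its far end.

If $I(w)=\{p,q\}$, then $H(w)\le0$, so $\tau\|g_p(w)\|^2\le2\eta$ on the segment. Since $(h_p-h_q)(Y)\le-\tau a_{pq}(w)+\tau^2\|g_p(w)\|^2$, we obtain

$$a_{pq}(w)>2\eta\quad\Longrightarrow\quad h_p(Y)<h_q(Y)\ \text{ for all }Y\ne w\text{ on the }p\text{-segment}. \tag{9}$$

Call an ordered pair $(p,q)$ *weak* if $a_{pq}\le2\eta$ somewhere in $\mathcal B$.

**Part 3: if a move has type $(j,i,l)$ and $(i,l)$ is weak, then $a_{li}(y')\le2\eta$.** Suppose that $a_{il}(\hat w)\le2\eta$ for some $\hat w\in\mathcal B$, but $a_{li}(y')>2\eta$. Then

$$g_i(\hat w)^\top g_l(\hat w)\ge\|g_i(\hat w)\|^2-2\eta\ge\delta\|g_i(\hat w)\| .$$

Hence, for all $Y,w\in\mathcal B$,

$$g_i(Y)^\top g_l(w)\ge g_i(\hat w)^\top g_l(\hat w)-\delta\|g_i(\hat w)\|-\delta\|g_l(w)\|\ge-\delta\|g_l(w)\| .$$

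Consider the $l$-segments of $w(\beta)$ for $\beta_0\le\beta\le\bar\beta$. On them, (4) and (8) give

$$h_i(Y)\le-\tfrac\beta2\|d\|^2+\delta\|Y-w(\beta)\|\le-\tfrac\beta3\|d\|^2+4\delta\,h_l(Y)^- . \tag{10}$$

These segments form the image of a square whose bottom consists of the points $w(\beta)$. By Part 2, $l$ is inactive on the top. On the side $\beta=\beta_0$ we have $h_l\le h_i$ by (9). On the side $\beta=\bar\beta$, (10) gives $h_i\le-\eta\le h_l$.

Lemma 2.2 with $(p,q)=(l,i)$ now provides a full tie $Y$. By (9) it is not on the side $\beta=\beta_0$, so it is reachable. If $H(Y)\ge0$, then (10) gives $h_i(Y)<0$, which is impossible at a full tie. Thus $H(Y)<0$, contradicting (5).

**Part 4: if a move has type $(j,i,l)$, then $(i,j)$ is weak.** Part 3 and (7) imply $a_{il}(y')>2\eta$. Let $\beta_1\in[0,\beta_0)$ be the last parameter at which $j$ is active. Then $I(w(\beta_1))=\{i,j\}$, and $I(w(\beta))=\{i\}$ for $\beta_1<\beta<\beta_0$.

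Suppose that $(i,j)$ is not weak, and consider the $i$-segments of $w(\beta)$ for $\beta_1\le\beta\le\beta_0$. By (9), we have $h_i\le h_j$ on the first and $h_i\le h_l$ on the last, and neither contains a full tie. Lemma 2.2 with $(p,q,r)=(i,j,l)$ gives a full tie on an intermediate segment. This point is reachable and has $H\le0$, contradicting (5).

**Part 5: conclusion.** There are two possibilities for the three moves.

- Two consecutive moves have types $(j,i,l)$ and $(l,i,j)$. Then $(i,j)$ and $(i,l)$ are weak by Part 4, and $(j,i)$ and $(l,i)$ are weak by Part 3.
- The moves have types $(j,i,l)$, $(i,l,j)$ and $(l,j,i)$. Then $(i,j)$, $(l,i)$ and $(j,l)$ are weak by Part 4.

From now on all gradients are evaluated at $y_0$. Put $G=\max_p\|g_p\|\ge1$ and $D=\max_{p,q}\|g_p-g_q\|$. The sum of $a_{pq}(y_0)$ over the listed pairs is $\|g_i-g_j\|^2+\|g_i-g_l\|^2$ in the first case, and $\frac12\sum_{p<q}\|g_p-g_q\|^2$ in the second. Both sums are at least $D^2/2$. On the other hand, each weak pair satisfies

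$$a_{pq}(y_0)\le2\eta+4\delta G+2\delta^2\le5\delta G .$$

Hence $D^2\le40\delta G\le G^2/4$. For $d=g(y_0)$ and every $p$, it follows that

$$\|g_p-d\|\le D\le G-D\le\|g_p\| ,$$

and so $g_p^\top d\ge\|d\|^2/2$. This contradicts (6) for the first move. ∎

We can now state the main result of this section. Let $S=\{x:H(x)\le H(x_0)\}$ and $\Delta_s=H(x_{6s})-H^*$.

**Theorem 2.4.** *Under Assumption 2.1, the following hold for every $x_0$.*

1. *If every point of $S$ is within distance $R$ of the solution set, there are step sizes in $[0,1/L]$ such that*
$$\Delta_s\le\max\Big\{2^{-s/2}\Delta_0,\ \frac{8\cdot10^4\,LR^2}{s}\Big\},\qquad s\ge1 .$$
2. *Suppose that, for some $\mu>0$, the KL inequality*
$$\|g(x)\|^2\ge2\mu\,(H(x)-H^*) \tag{11}$$
*holds on $S$, as it does when $H$ is $\mu$-strongly convex. Then there are step sizes in $[0,1/L]$ such that*
$$\Delta_s\le\Big(1+\frac{\mu}{5000L}\Big)^{-s}\Delta_0 .$$
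*The whole sequences $\{x_k\}$ and $\{H(x_k)\}$ converge R-linearly to an optimal solution and to $H^*$.*

*Proof.* We apply Lemma 2.3 at each $x_{6s}$, and use zero steps once $\Delta_s=0$. All the points $x_{6s}$ lie in $S$.

1. Take $\gamma=\Delta_s/(2R)$. Convexity gives $H(y)-H^*\le R\|g(y)\|$ on $S$. So each block of six steps either halves $\Delta_s$ or increases $1/\Delta_s$ by at least $\eta/(4LR^2)$. One of these events occurs in at least half of the first $s$ blocks, which gives the bound.
2. Define $\gamma$ by $\gamma^2/(2\mu)=\Delta_s-\eta\gamma^2/L$. Both outcomes of the lemma give $\Delta_{s+1}\le\gamma^2/(2\mu)=\Delta_s/(1+2\eta\mu/L)$. The block stays within $\gamma/L\le\sqrt{2\mu\Delta_s}/L$ of $x_{6s}$, so the iterates converge R-linearly. So do the values, since $H$ is locally Lipschitz. ∎

**Remark 2.5.** The proof of Lemma 2.3 does not use convexity, provided $g(x)$ denotes the shortest convex combination of the active gradients. Hence, for three nonconvex functions with $L$-Lipschitz gradients, suitable step sizes reach $\|g(x_k)\|<\gamma$ in $O(1+L(H(x_0)-\inf H)/\gamma^2)$ steps.

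### 2.2 Step sizes with the Armijo condition

Individual steps in Theorem 2.4 may increase $H$. We next restrict the method to *admissible* steps, namely those with $\beta_k\le1/L$ that satisfy (2) with $\sigma=1/2$. For the rates, we use the three-function form of the hypothesis under which [10] proves linear convergence.

**Condition 2.6.** No function is redundant, that is, $\inf_x\max_{i\in J}h_i(x)<H^*$ for every nonempty $J\subsetneq\{1,2,3\}$.

**Lemma 2.7.** *Let $K$ be compact and $\gamma>0$. There is $\epsilon>0$ such that, from every $x\in K$, five admissible steps lead to a point $y$ that is a full tie, or has $\|g(y)\|<\gamma$, or has $H(y)\le H(x)-\epsilon$.*

*Proof.* Otherwise the assertion fails for some $x^\nu\to\bar x$ and $\epsilon_\nu\to0$. We suppress $\nu$, and all limits refer to $\nu\to\infty$. Each of the first five steps of an admissible path from $x^\nu$ has $\|g\|\ge\gamma$ and $\beta\|g\|^2<2\epsilon_\nu$. Its size and its length therefore tend to zero uniformly.

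In particular, the step size $1/L$ is eventually inadmissible. By (4), a new index becomes active earlier, and stopping there is admissible. As in Part 1 of the proof of Lemma 2.3, whose notation we keep, we obtain points $y_0,\dots,y_3$ with two active indices each. They converge to $\bar x$, which is thus a full tie. Passing to a subsequence, we fix the types of the three moves.

Let $v_p=g_p(\bar x)$, and let $v_{pq}$ be the point of least norm in $[v_p,v_q]$. In a move of type $(j,i,l)$ we have $d\to v:=v_{ij}\ne0$. Each fixed $t\in(0,1/L]$ is eventually inadmissible, so (4) implies $h_l(y-td)>h_l(y)-\frac t2\|d\|^2$. Taking the limit and then letting $t\downarrow0$ gives $v_l^\top v\le\frac12\|v\|^2$.

We claim that $v=v_i$. The last inequality then yields $\|v_{il}\|<\|v_{ij}\|$. The three moves would thus produce four distinct values among $\|v_{12}\|,\|v_{13}\|,\|v_{23}\|$, which is the desired contradiction.

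To prove the claim, suppose $v\ne v_i$. Then $a_{ij}(\bar x)>0$ and $v_j^\top v=\|v\|^2$. From $h_i(y)=h_j(y)$ and $h_i(y')>h_j(y')$ we get $v_i^\top v\le v_j^\top v$ in the limit. Therefore

$$v_i^\top v=v_j^\top v=\|v\|^2,\qquad b:=\|v\|^2-v_l^\top v>0 . \tag{12}$$

Suppose that an index $p$ has $a_{pq}(\bar x)>0$ for both $q\ne p$, and that $p$ is active at a point $w$ near $\bar x$. The equation $(h_p-h_q)(w-\tau g_p(w))=0$ then has a unique small root. It is continuous in $w$ and satisfies

$$\tau_q(w)=\frac{h_p(w)-h_q(w)}{a_{pq}(\bar x)+o(1)}\ge0 .$$

If $I(w)=\{p\}$ and the two roots agree, the corresponding step ends at a full tie, and it is admissible by (4). It thus suffices to reach such a $w$ from $y$ by one admissible step. We distinguish two cases.

1. Let $a_{il}(\bar x)>0$. Take $p=i$, and let $\beta_1<\beta_0$ be the last parameter before $\beta_0$ at which $j$ is active. We have $\tau_j=0<\tau_l$ at $w(\beta_1)$, and $\tau_l=0<\tau_j$ at $w(\beta_0)$. The roots agree at an intermediate point, where only $i$ is active. The step to that point is admissible by (4).

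2. Let $a_{il}(\bar x)\le0$. By (12), $v_i\ne v_l$, so $a_{li}(\bar x)>0$. Moreover,
$$v_l^\top v_i\ge\|v_i\|^2\ge\|v\|^2>v_l^\top v .$$
Since $v\in[v_i,v_j]$, this forces $v_l^\top v_j<v_l^\top v_i$. Thus $a_{lj}(\bar x)>a_{li}(\bar x)>0$, and we take $p=l$.

   Fix $\theta>0$ such that $\|v\|^2+t\,v_l^\top v>\frac{1+t}2\|v\|^2$ for $0\le t\le\theta$. Along $w(\beta)$, $\beta\le(1+\theta)\beta_0$, the derivatives of $h_l-h_i$ and $h_l-h_j$ tend to $b$. So only $l$ is active at $w((1+t)\beta_0)$ for $0<t\le\theta$. Uniformly in these $t$,
$$H\big(w((1+t)\beta_0)\big)=H(y)-\beta_0\big(\|v\|^2+t\,v_l^\top v+o(1)\big),$$
   so all these steps are eventually admissible.

   At $t=0$ we have $\tau_i=0<\tau_j$. By (12), $h_i-h_j=o(\beta_0)$ along the step. Hence at $t=\theta$ both $h_l-h_i$ and $h_l-h_j$ equal $\beta_0(\theta b+o(1))$, and so $\tau_j<\tau_i$. The roots agree at some $t\in(0,\theta)$.

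In both cases five admissible steps reach a full tie, contrary to the choice of $x^\nu$. ∎

**Theorem 2.8.** *Under Assumption 2.1, from every $x_0$ there is a sequence of admissible steps converging to an optimal solution. Under Condition 2.6, it can be chosen so that $\beta_{6s+5}=1/L$ for all large $s$. Then, for every optimal $x^*$,*

$$H(x_k)-H^*\le(3+o(1))\frac{L\|x_0-x^*\|^2}{k}.$$

*If (11) also holds on $S$, then $\Delta_{s+1}\le(1-\mu/L)\Delta_s$ for all large $s$.*

*Proof.* As in [10], convexity and admissibility give

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\beta_k\big(H(x_{k+1})-H^*\big). \tag{13}$$

So all iterates lie in $K=\mathcal B(x^*,\|x_0-x^*\|)$. Form blocks consisting of the five steps of Lemma 2.7 and a sixth step, of size $1/L$ if $y$ is a full tie and of size zero otherwise.

Start with any $\gamma>0$, and halve it whenever $\|g(y)\|<\gamma$. Every other block decreases $H$ by at least $\min\{\epsilon,\gamma^2/(2L)\}$, so $\gamma$ is halved infinitely often. By convexity and monotonicity, $H(x_k)\to H^*$. Any cluster point is then optimal, and (13) applied to it shows that the sequence converges.

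Now assume Condition 2.6. For each proper nonempty $J$, choose $x_J$ with $\max_{i\in J}h_i(x_J)<H^*$. If $I(x)=J$, then

$$\|g(x)\|\,\|x-x_J\|\ge H^*-\max_{i\in J}h_i(x_J).$$

Hence $\|g\|\ge\gamma_0>0$ at all points of $K$ that are not full ties. Keep $\gamma=\gamma_0$ fixed. Each block then reaches a full tie or decreases $H$ by $\epsilon$, and the latter happens finitely often. Summing (13) gives $H(x_k)-H^*\le\|x_0-x^*\|^2/(2\sum_{t<k}\beta_t)$, which yields the first rate and, as before, convergence. The second rate follows from (2) and (11) at the steps of size $1/L$. ∎

Both lemmas use steps that pass through a kink. The next example shows that such steps cannot be dispensed with. For $x=(u_1,u_2,z)$, let

$$h_1=u_1+u_2+\|x\|^2,\qquad h_2=u_1-5u_2+\tfrac12\|x\|^2,\qquad h_3=-u_1+4u_2+\tfrac12\|x\|^2 .$$

Since $h_1+5h_2+6h_3=\frac{13}2\|x\|^2$, the unique solution is $0$.

**Proposition 2.9.** *In this example, let $x_0$ be sufficiently close to $0$, with $I(x_0)=\{1\}$ and $z_0\neq0$. If $H$ is nonincreasing along every segment $[x_k,x_{k+1}]$, then $\{x_k\}$ converges to a nonoptimal point.*

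*Proof.* All the segments lie in $S$, which is a small neighborhood of $0$. Let $x\in S$ have $1\in I(x)$ and not be a full tie.

1. If $2\notin I(x)$, then $g(x)=g_1(x)$, because $g_3^\top g_1>\|g_1\|^2$ near $0$. The derivatives of $h_1,h_2,h_3$ along the step are close to $-2,4,-3$.
2. If $I(x)=\{1,2\}$, then $g(x)$ is close to $(1,0,0)$ and has two positive weights. The derivatives are close to $-1,-1,1$, and $h_1-h_2=\frac12\beta^2\|g(x)\|^2$ along the step.

In each case one function stays strictly below $h_1$ for $\beta>0$. Another is increasing, so it cannot be active before the end of the step. Thus $H=h_1$ along the step, the new point is not a full tie, and $H$ drops by at least $\beta/2$.

By induction, $\sum\beta_k\le2H(x_0)\le1/4$, so the iterates converge. Finally, $z_{k+1}=(1-c_k\beta_k)z_k$ with $c_k\in[1,2]$, so $|z_k|\ge|z_0|/2$. ∎

The proposition covers exact line search as well as the direct extension of the rule of [10].

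## 3 Failure of all step sizes for four quadratics

In this section $n=m=4$ and $h_i(x)=v_i^\top x+\frac12x^\top A_ix$, with $A_i$ symmetric. We impose three conditions.

**Condition 3.1.** The $v_i$ span a hyperplane with unit normal $e$, and $\sum\lambda_iv_i=0$ for some positive $\lambda_1,\dots,\lambda_4$.

**Condition 3.2.** $0\prec A_1\prec A_2\prec A_3\prec A_4$.

**Condition 3.3.** We have $v_1^\top v_1>v_1^\top v_2>v_1^\top v_3>v_1^\top v_4$. For each $j\ge2$ there is $i<j$ with $v_i^\top v_j>v_j^\top v_j$.

Let $P$ be the orthogonal projection onto $e^\perp$, and write $u=Px$ and $z=e^\top x$. The $v_i$ are the vertices of a tetrahedron in $e^\perp$ containing $0$ in its relative interior. Let $\alpha>0$ be the distance from $0$ to its relative boundary. With $\mu=\lambda_{\min}(A_1)$ and $L=\lambda_{\max}(A_4)$, we have

$$H(x)\ge\alpha\|u\|+\tfrac\mu2\|x\|^2 . \tag{14}$$

So $0$ is the unique solution and $H^*=0$. This solution is nondegenerate: the active gradients are affinely independent and all multipliers are positive.

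Conditions 3.1 and 3.3 hold, with $e=(0,0,0,1)$, for

$$v_1=(0,0,40,0),\quad v_2=(-8,-1,2,0),\quad v_3=(4,1,1,0),\quad v_4=(1,0,-1,0). \tag{15}$$

Indeed, $v_1+40v_2+40v_3+160v_4=0$, and the numbers $v_1^\top v_j$ are $1600,80,40,-40$. Also

$$v_1^\top v_2=80>69=\|v_2\|^2,\qquad v_1^\top v_3=40>18=\|v_3\|^2,\qquad v_3^\top v_4=3>2=\|v_4\|^2 .$$

**Remark 3.4.** Condition 3.3 makes $v_1$ the only vertex at which the distance from $0$ has a local maximum. In mechanical terms, the tetrahedron with center of mass $0$ has a single unstable equilibrium. Such tetrahedra are studied in [2]. No triangle has this property, because both ends of a longest side are local maxima of the distance from any interior point. This is why the construction has no analogue for three functions.

### 3.1 A set that the iterates cannot enter

All full ties lie in the set

$$\Omega=\{x:\ h_1(x)\ge h_2(x)\ge h_3(x)\ge h_4(x)\}.$$

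We show that, near the solution, no step of any size enters $\Omega$ from outside.

**Lemma 3.5.** *Under Conditions 3.1–3.3, there is $\rho>0$ such that the following hold for $0<\|x\|\le\rho$.*

1. *If $x-\beta g(x)\in\Omega$ for some $\beta>0$, then $h_1(x)>h_2(x)>h_3(x)>h_4(x)$.*
2. *If $x$ is not a full tie, then $\|g(x)\|\ge\|Pg(x)\|\ge\alpha/2$.*

*Proof.* Choose $\rho\le\alpha/(4L)$ so that the inequalities of Condition 3.3 hold on $\mathcal B(0,\rho)$ with $g_i(x)$ in place of $v_i$. Let $d=g(x)$, which is nonzero since $x$ is not optimal. For $i<j$,

$$(h_j-h_i)(x-\beta d)=(h_j-h_i)(x)+\beta\,(g_i(x)-g_j(x))^\top d+\tfrac{\beta^2}2\,d^\top(A_j-A_i)d .$$

The last term is positive, and the left side is nonpositive if $x-\beta d\in\Omega$. Write $d$ as a convex combination of active gradients. There are three cases.

- Two indices $i<j$ have positive weights. Then the first two terms vanish, by the equality case of (3). This is a contradiction.
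- We have $d=g_j(x)$ for an active $j\ge2$. Take $i<j$ from Condition 3.3. The first term is nonnegative and the second is positive, again a contradiction.
- We have $d=g_1(x)$. Then the second term is positive for all $i<j$, so the first must be negative.

This proves item 1. If $x$ is not a full tie, then $g(x)$ is within $L\rho$ of a facet of the tetrahedron, which proves item 2. ∎

Our first consequence allows arbitrary initial points.

**Theorem 3.6.** *With the vectors (15), let*

$$h_i(x)=v_i^\top x+i\big(\|u\|^2+\tfrac12z^2\big),\qquad i=1,\dots,4,$$

*so that $\mu=1$ and $L=8$. Let $\{x_k\}$ be any sequence (1) with $z_k\ne0$ for all $k$. This includes every sequence with $z_0\ne0$ and all $\beta_k<2/L$. Then*

$$\sum_{k}\big(H(x_k)-H^*\big)=\infty .$$

*If the steps satisfy (2) for some $\sigma>0$, then $\{x_k\}$ converges to a nonoptimal point.*

*Proof.* We have $z_{k+1}=(1-c_k\beta_k)z_k$ with $c_k\in[1,4]$. This justifies the statement about $\beta_k<2/L=1/4$.

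Suppose first that $x_k\to0$. Since $z_k$ tends to zero without vanishing, $\sum\beta_k=\infty$. Once the iterates remain in $\mathcal B(0,\rho)$, Lemma 3.5 shows that a positive step from a full tie leaves $\Omega$, and that the iterates never return. So only finitely many $x_k$ are full ties. For large $k$, Lemma 3.5 and (14) give $\|g(x_k)\|\ge\alpha/2$ and

$$\tfrac\alpha2\beta_k\le\|u_k-u_{k+1}\|\le\frac{H(x_k)+H(x_{k+1})}{\alpha}.$$

Hence $\sum H(x_k)=\infty$. Moreover, (2) cannot hold, since it would imply $\sum\beta_k<\infty$.

Suppose next that $x_k\not\to0$. Then the series diverges by (14). If (2) holds, the iterates are bounded and $H(x_k)$ decreases to a positive limit. So $\|g(x_k)\|\ge H(x_k)/\|x_k\|$ is bounded away from zero, and (2) gives $\sum\beta_k\|g(x_k)\|<\infty$. The iterates therefore converge, and the limit is not optimal. ∎

### 3.2 Lower bounds that are stable under perturbation

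Theorem 3.6 relies on an invariant hyperplane, and it does not exclude a rapidly convergent subsequence. One more condition removes both limitations.

**Condition 3.7.** $\|PA_ie+v_i\|<\alpha/4$ for $i=1,\dots,4$.

**Theorem 3.8.** *Under Conditions 3.1–3.3 and 3.7, there are $\rho,C>0$ with the following property. Every sequence (1) that stays in $\mathcal B(0,\rho)$ and has $x_0\notin\Omega$ and $z_0>0$ satisfies*

$$\|x_k\|\ge\frac{z_0}{2(1+Ckz_0)},\qquad H(x_k)-H^*\ge\frac{\mu z_0^2}{8(1+Ckz_0)^2}\qquad\text{for all }k. \tag{16}$$

*If its steps satisfy (2) for some $\sigma>0$, it converges to a nonoptimal point.*

*The quadruples of quadratics on $\mathbb R^4$ that satisfy these conditions, after translating the variable and subtracting a common constant, form a nonempty open set.*

By (14), the sequence stays in $\mathcal B(0,\rho)$ whenever $H(x_k)\le H(x_0)\le\mu\rho^2/2$. Thus (16) covers, on an open set of initial points, every line search that keeps the iterates in the initial sublevel set, whether monotone or not.

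*Proof.* Let $C=32L^2/\alpha^2$. Decrease the radius in Lemma 3.5 so that

$$\rho\le\min\{\alpha/(4L),\ \mu/L,\ 1/(2C)\}.$$

By that lemma, no iterate lies in $\Omega$, and $\|g(x_k)\|\ge\alpha/2$ for all $k$.

Define $W(x)=z+\frac14\|x\|^2$ and $c_i=e^\top A_ie\in[\mu,L]$. Let $\|x\|\le\rho$ and $i\in I(x)$. Then $v_i^\top u\ge\alpha\|u\|-\frac L2\|x\|^2$ by (14). Using Condition 3.7, we obtain

$$\begin{aligned}
g_i(x)^\top\nabla W(x)&=c_iz+(PA_ie)^\top u+\tfrac12v_i^\top u+\tfrac12x^\top A_ix\\
&\le c_iz-\tfrac12v_i^\top u+\tfrac\alpha4\|u\|+\tfrac L2\|x\|^2\\
&\le c_iz-\tfrac\alpha4\|u\|+L\|u\|^2+Lz^2\\
&\le c_iz+Lz^2\ \le\ 2Lz^+ .
\end{aligned}$$

The same bound holds for $g(x)$. Write $W_k=W(x_k)$. If $W_k>0$, then $z_k^+\le W_k$, and so

$$W_{k+1}\ge(1-2L\beta_k)W_k+\tfrac{\alpha^2}{16}\beta_k^2\ \ge\ W_k-\tfrac C2W_k^2 . \tag{17}$$

The second inequality comes from minimizing over $\beta_k$. Since $W_k\le2\|x_k\|\le1/C$, it follows that $W_{k+1}>0$ and $1/W_{k+1}\le1/W_k+C$. As $W_0\ge z_0>0$, induction and (14) give (16).

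Under (2) we have $\sum\beta_k<\infty$, so the iterates converge. The first inequality in (17), together with the positivity of every $W_k$, gives $\inf_kW_k>0$. The limit is therefore not $0$.

To see that the conditions can be met, take the vectors (15) and

$$A_i=100\,i\,\mathrm{Id}-ev_i^\top-v_ie^\top .$$

The matrix $ev_i^\top+v_ie^\top$ has spectral norm $\|v_i\|\le40$, so Condition 3.2 holds. Also $PA_ie=-v_i$, so Condition 3.7 holds.

For openness, consider the optimality system

$$\sum_i\lambda_ig_i(x)=0,\qquad\sum_i\lambda_i=1,\qquad h_i(x)=t\quad(i=1,\dots,4).$$

A vector $(\dot x,\dot\lambda,\dot t)$ in the kernel of its Jacobian at the solution satisfies

$$\Big(\sum_i\lambda_iA_i\Big)\dot x+\sum_i\dot\lambda_iv_i=0,\qquad\sum_i\dot\lambda_i=0,\qquad v_i^\top\dot x=\dot t .$$

Multiplying the first equation by $\dot x^\top$ gives $\dot x=0$. Then $\dot t=0$, and $\dot\lambda=0$ by affine independence. By the implicit function theorem, every nearby quadruple has a nearby solution that is a full tie with positive multipliers. The gradients there are positively dependent and still have rank three, so Condition 3.1 persists. The quantities $v_i$, $e$ and $\alpha$ vary continuously, and the remaining conditions are strict inequalities. ∎

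Finally, we show that Theorem 2.4 does not extend to four functions with any rate, however slow.

**Corollary 3.9.** *For every $B>0$, there are four strongly convex quadratics on $\mathbb R^5$, with $L$-Lipschitz gradients, and a constant $c>0$ with the following property. For every $N\ge1$ there is a nonoptimal $x_0$ such that all step sizes in $[0,B/L]$ give*

$$\min_{k\le N}\big(H(x_k)-H^*\big)\ge c\,\big(H(x_0)-H^*+LR^2\big),$$

*where $R$ is the largest distance from a point of the initial sublevel set to the solution.*

*Proof.* Take an instance from Theorem 3.8, and let $G$ bound the gradient norms on $\mathcal B(0,\rho)$. By (14), $g(x)^\top x\ge H(x)+\frac\mu2\|x\|^2\ge\mu\|x\|^2$. On this ball we therefore have

$$\|x-\beta g(x)\|^2\le(1-2\mu\beta)\|x\|^2+\beta^2G^2 .$$

So steps of size at most $\hat\beta=\min\{1/(2\mu),\,2\mu\rho^2/G^2\}$ do not leave the ball.

Add $\frac\Lambda2\xi^2$ to every $h_i$, where $\xi$ is a new variable and $\Lambda\ge\max\{\lambda_{\max}(A_4),B/\hat\beta\}$. Now $L=\Lambda$. Start with $\xi=0$, which every step preserves, and with $x_0=te$, where $t=\min\{\rho,1/(CN)\}$. By Condition 3.2, $x_0\notin\Omega$. Then (16) gives $H(x_k)\ge\mu t^2/32$ for $k\le N$, whereas $H(x_0)\le Lt^2/2$ and $R^2\le Lt^2/\mu$. ∎

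## 4 Concluding remarks

We have found the number of functions up to which step sizes alone give steepest descent the rates of smooth optimization. With two functions it is enough to stop at the kink, as shown in [10]. With three it is necessary and sufficient to allow steps that cross kinks. With four, the iterates can be permanently excluded from the set where all functions are active, and fast convergence then requires a different direction.

Two questions remain for $m=3$. We do not know whether the uniform bounds of Theorem 2.4 hold, perhaps up to logarithmic factors, when every step must decrease $H$. We have also not bounded the cost of computing the step sizes.
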